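\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\LP}{{\rm LP}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Asymptotic Ratio for Online Two-Dimensional Vector Packing with Sublinear Advice Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online two-dimensional vector packing with advice, with no restriction on the directions of the vectors or on the precision of their coordinates. For every fixed $\eps>0$ we give a deterministic strategy that reads $O(\log n)$ advice bits, runs in polynomial time, and has asymptotic competitive ratio $2+\eps$. This improves the ratio $5/2$ of Nilsson and Vujovic. We also show that ratio $2-\eps$ requires $\Omega(\eps^2n)$ advice bits, even for randomized strategies; this bound uses inputs with doubly exponentially small coordinates. Hence, the infimum of the achievable asymptotic ratios is exactly~$2$, both with logarithmic and with sublinear advice.
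\end{abstract}

\section{Introduction}

In online bin packing, items arrive one at a time and each must be put in a bin of unit capacity before the next one is seen. In {\em vector packing\/} an item consumes several resources, and the capacity must be respected for each of them. Already two resources make the problem markedly harder. {\sc FirstFit} then has asymptotic competitive ratio $27/10$~\cite{ggjy}, and Balogh {\em et al.}~\cite{bbdel} prove that deterministic online strategies cannot get below~$2$. (The journal version of their paper raises this slightly above~$2$.) Offline, the asymptotic ratio $4/3+\eps$ is attainable in polynomial time~\cite{kms}; see also~\cite{bek}.

{\em Advice complexity\/}~\cite{bkkkm} measures how much information about the future is needed to obtain a given ratio. In one dimension, Boyar {\em et al.}~\cite{bkll} obtain ratio $3/2$ from logarithmic advice, Angelopoulos {\em et al.}~\cite{adkrr} obtain $1.47012+\eps$ from constant advice, and Renault {\em et al.}~\cite{rrs} obtain $1+\eps$ from linear advice. Improving bounds in~\cite{bkll,adkrr}, Mikkelsen~\cite{mik} shows that every ratio below $4-2\sqrt2\approx1.17$ needs linear advice, and this carries over to two dimensions.

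The work closest to ours is that of Nilsson and Vujovic~\cite{nv}. Their main theorem is a $5/2$-competitive strategy with $O(\log n)$ advice bits for general two-dimensional vectors. For vectors in a narrow enough cone around the diagonal they obtain ratios between $2$ and $5/2$. Their general strategy rounds the vectors up to a fixed grid, and they show that this rounding can indeed cost a factor $5/2$. To our knowledge, $4-2\sqrt2$ and $5/2$ were the best bounds known for general vectors and sublinear advice.

\subsection{Our Results}

We close this gap. In Section~\ref{sec:lb} we show that asymptotic ratio $2-\eps$ requires $\Omega(\eps^2n)$ advice bits when coordinates may have arbitrary precision. In Sections~\ref{sec:strategy} and~\ref{sec:lp} we obtain asymptotic ratio $2+\eps$ with $O(\log n)$ advice bits and polynomial running time, for every fixed $\eps>0$. The additive constant and the constant in the advice bound depend on $\eps$ and are very large.

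The bins that obstruct ratio $2$ contain one vector, a {\em host}, that almost fills one coordinate, and several vectors, its {\em guests}, that together almost fill the other. Some guests have to be packed with hosts, but no grid can tell which of them fit. Our strategy opens bins with sampled vectors, learns a little later whether the samples were good, and only then decides how to complete these bins. A linear program determines the sampling rates, and we bound its value through the dual.

Several tools come from earlier work. Reserving space on the basis of advice follows~\cite{bkll,nv}. We use linear grouping~\cite{fl}, a variant of the configuration linear program~\cite{gg}, and harmonic size classes~\cite{ll}. Repacking into bins with slack is familiar from offline vector packing~\cite{bek}. The inputs of our lower bound are a randomized version of those in~\cite{bbdel}, and hiding a bit string in a binary search is the method of~\cite{bkll}.

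\section{Preliminaries}

An input is a sequence $\sigma$ of $n$ vectors $v=(v_x,v_y)\in[0,1]^2$. For a multiset $S$ of vectors, $x(S)$ and $y(S)$ denote the two coordinate sums, and $S$ is {\em feasible\/} if both are at most~$1$. The {\em load\/} of $S$ is $x(S)+y(S)$. A packing partitions $\sigma$ into feasible bins. We write $|A(\sigma)|$ for the number of bins used by a strategy $A$, and $m=|\OPT(\sigma)|$ for the minimum. The load of $\sigma$ is at most $2m$.

A strategy has (asymptotic) competitive ratio $R$ if $|A(\sigma)|\le R\,|\OPT(\sigma)|+O(1)$ for all $\sigma$. For a randomized strategy the left side is an expectation. We use the advice-on-tape model~\cite{bkkkm}: an oracle that knows $\sigma$ prepares an infinite bit string, and the strategy is charged for the bits it reads. With a self-delimiting code, an integer of size $O(n)$ costs $O(\log n)$ bits.

We write $a_+=\max\{a,0\}$, and $S+v$ and $S-v$ for adding and removing a vector. The constant in $O_\eps(\cdot)$ may depend on~$\eps$.

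\section{A Lower Bound for Strategies with Sublinear Advice}\label{sec:lb}

Fix an integer $r\ge2$, let $k=4r^2$, and let $N=kM$ for a large integer $M$. We build a random input. Start with $l=0$ and $u=2^{N+1}$. In each of $N$ steps, let $i=(l+u)/2$, release the vector $(k^{-i},1/k)$, and then {\em mark\/} it with probability $1/r$, independently. Set $l=i$ if it is marked and $u=i$ otherwise. These $N$ vectors form the {\em prefix}. At its end $u=l+2$, and we let $a=k^{-(l+1)}\le1/k$. Every marked vector has $v_x>a$ and every unmarked vector has $v_x\le a/k$. The {\em suffix\/} consists of $M$ copies of $(1-a,0)$.

A suffix vector fits with any $k$ unmarked vectors, and any $k$ prefix vectors fit together. Therefore
\begin{equation}\label{eq:opt}
{\rm E}\,|\OPT(\sigma)|\le(1+1/r)M+1 .
\end{equation}

Consider a deterministic strategy without advice. Call a prefix vector {\em exposed\/} if it is put in one of the first $2M$ bins opened and this bin holds no earlier marked vector. Whether a vector is exposed is settled before its mark is drawn, and at most $2M$ exposed vectors are marked. So the probability of $4rM$ or more exposed vectors is at most the probability that a binomial variable with mean $4M$ is at most $2M$. By Chernoff's bound this is at most $\exp(-M/2)$.

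Suppose that fewer than $4rM$ vectors are exposed and that at most $2M$ bins are used. The suffix occupies $M$ bins without marked vectors, and all prefix vectors in these bins are exposed. The other prefix vectors need at least $(N-4rM)/k=(1-1/r)M$ further bins. Thus the strategy uses fewer than $(2-1/r)M$ bins with probability at most $\exp(-M/2)$.

Now let $A$ read at most $M/2$ advice bits on these inputs. Once its random bits are fixed, $A$ behaves like one of at most $2^{M/2}$ deterministic strategies. A union bound gives
\[
{\rm E}\,|A(\sigma)|\ge\big(1-2^{M/2}\exp(-M/2)\big)(2-1/r)M .
\]
If this holds for infinitely many $M$, then by~(\ref{eq:opt}) the ratio of $A$ is at least $(2r-1)/(r+1)>2-3/r$. Since $n=(4r^2+1)M$, the choice $r=\lceil3/\eps\rceil$ proves the following.

\begin{theorem}\label{thm:lb}
Let $0<\eps<1$. A deterministic or randomized strategy that has competitive ratio $2-\eps$ on vectors with arbitrary rational coordinates must read $\Omega(\eps^2n)$ advice bits on some sequences of arbitrarily large length~$n$.
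\end{theorem}

\section{A Strategy with Logarithmic Advice}\label{sec:strategy}

We aim at ratio $2+O(\eps)$ and assume that $\eps\le2^{-8}$ is a power of two. Zero vectors can go in any bin and are ignored.

\subsection{Classifying the Vectors}

\paragraph{Scales.}
For $\beta=\eps^{4^i}$, $0\le i<1/\eps$, and $\gamma=\beta^4$, call $v$ {\em medium\/} if one of $v_x,v_y,1-v_x,1-v_y$ lies in $(\gamma,\beta]$. A vector is medium for at most four values of $i$, so the oracle can name an $i$ for which the medium vectors have load at most $8\eps m$. They are packed separately by {\sc NextFit} in at most $16\eps m+1$ bins, and we disregard them from now on. Let
\[
\delta=\beta/16,\qquad\rho=1+\beta/3,
\]
and let $I$ be the least integer with $\rho^{I-2}\ge1/\beta$. Note that $\rho^2\le1+\beta$.

A vector is {\em short\/} if both coordinates are at most $\gamma$, and {\em long\/} otherwise. A long vector has a coordinate above $\beta$, so there are at most $2m/\beta$ of them. Let $\hat v$ be $v$ with both coordinates rounded up to multiples of $\gamma$. Two kinds of long vectors are special.
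\begin{itemize}
\item An {\em $x$-host\/} $X$ has $X_x\ge1-\gamma$ and $X_y<1-\beta$. Its {\em key\/} is $\kappa(X)=1-X_x$.
\item An {\em $x$-guest\/} $v$ has $v_x\le\gamma$ and $\beta<v_y<1-\beta$. Its {\em key\/} is $\kappa(v)=v_x$ and its {\em order\/} is $k(v)=\lfloor1/v_y\rfloor<1/\beta$.
\end{itemize}
Exchanging the coordinates defines $y$-hosts and $y$-guests. Any $k$ guests of order $k$ and of the same orientation fit in a bin. In this section we describe the $x$-orientation; the other one is treated in the same way.

\paragraph{Thresholds.}
The oracle fixes an optimal packing. For each value of $\hat X_y$, it lists the bins that contain a host $X$ with this value and at least one guest, by increasing key of the host. It cuts each list into groups of $G=\lceil\eps\gamma m\rceil$ bins, the last of which may be incomplete. The least host key in a complete group is a {\em threshold}. Over both orientations there are at most $2/\gamma$ lists and at most $1/(\eps\gamma)$ thresholds. Let
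\[
\Theta=\{\theta\rho^i:\ \theta\mbox{ a threshold},\ i\in\mathbb Z,\ |i|\le I\}.
\]
The points $\theta/j$, for $\theta\in\Theta$ and integers $1\le j\le1/\beta$, cut the real line into {\em classes}. Each point is a class, and so is each open interval that remains. The number of classes is at most some $L=O_\eps(1)$. The thresholds may have very long descriptions, and the strategy is never told them.

\paragraph{Blocks.}
Cut the sequence of long vectors into at most $T$ consecutive {\em blocks\/} of length $b=\lceil2m/(\beta T)\rceil$, the last possibly shorter. Here $T=O_\eps(1)$ is so large that
\begin{equation}\label{eq:b}
\Big(L+\frac2\beta+\frac1{\eps\beta\gamma}\Big)\,b\le\eps m+O_\eps(1).
\end{equation}
A block is {\em new\/} if it contains a key from a class that occurs in no earlier block. There are at most $L$ new blocks. The advice names them, and each of their vectors gets its own bin. The short vectors and the long vectors outside new blocks are the {\em remaining\/} vectors.

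We compare the strategy with the following partition.

\begin{lemma}\label{lem:ref}
The remaining vectors can be partitioned into at most $(1+5\eps)m+O_\eps(1)$ {\em reference bins}. Each of them is either feasible and does not contain both a host and a guest, or is {\em hosted}. A hosted bin has the form $R+X$, where $X$ is a host, no guest in $R$ is in the block of $X$, and (for an $x$-host) there is a threshold $\theta$ with
\[
x(R)\le\theta\le\kappa(X),\qquad y(R)\le\min\{1,\ 1-\hat X_y+\gamma\}.
\]
\end{lemma}
\begin{proof}
Take the hosts out of all listed bins. If a group is followed by a complete group, give its bins the hosts of that next group by a uniformly random bijection. The inequalities then hold for the threshold of the next group. At most $2G$ hosts per list are left over, at most $4\eps m+O_\eps(1)$ in all, and they get bins of their own.

A bin has at most $1/\beta$ guests, so its new host shares a block with one of them with probability at most $b/(\beta G)$. Fix bijections for which this happens in at most $mb/(\beta G)\le b/(\eps\beta\gamma)$ bins, and move these hosts to bins of their own. Finally, delete the vectors that are not remaining. The count follows from~(\ref{eq:b}).
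\end{proof}

\paragraph{Types.}
For every block and every class occurring in it, the advice gives the positions in $\sigma$ of a smallest and a largest key of that class in that block. Call these keys {\em references}. The {\em probes\/} of a block are the numbers
\[
jr,\quad r/j\quad(j=1,\ldots,1/\beta),\qquad\rho r,\quad r/\rho,
\]
for all references $r$ of earlier blocks. The strategy knows them when the block begins.

The {\em type\/} of a remaining long vector $v$ records its block, $\hat v$, and whether it is a host or a guest. For a guest it also records the order. For hosts and guests it records the outcome ($<$, $=$ or $>$) of comparing the key with each probe. There are $O_\eps(1)$ types, and the type of a vector can be computed on arrival. We identify a type with the set of its members. A host or guest type is {\em fine\/} if its largest key is at most $\rho^2$ times its smallest, and {\em coarse\/} otherwise. We use the same words for its members.

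\begin{lemma}\label{lem:types}
\begin{enumerate}
\item[(a)] The keys of a type lie in at most two classes.
\item[(b)] A type with a key in $[\theta\rho^{-I},\theta\rho^I]$, for a threshold $\theta>0$, is fine.
\item[(c)] Let a guest $v$ and a host $X$ lie in different blocks, and let $j\kappa(v)\le\theta\le\kappa(X)$ for some $\theta\in\Theta$ and integer $1\le j\le1/\beta$. Let $v'$ and $X'$ have the types of $v$ and $X$. Then $j\kappa(v')\le\kappa(X')$ if $v$ precedes $X$ and the class of $v'$ is not above that of $v$. The same holds if $X$ precedes $v$ and the class of $X'$ is not below that of~$X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The block of a type is not new, so each class occurring in the type contains an earlier reference. If there were three such classes, the reference in the middle one would separate members of the other two. This proves~(a). In~(b), an earlier reference $r$ from the class of the given key shows that this key lies in $[r/\rho,\rho r]$. Both ends are probes, so all keys of the type lie there.

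For~(c), suppose that $v$ comes first, and let $r$ be the largest key in its block and class. As $\theta/j$ is a cut point, $jr\le\theta\le\kappa(X)$. As $jr$ is a probe for $X$, we get $j\kappa(v')\le jr\le\kappa(X')$. If $X$ comes first, let $r\ge\theta$ be the smallest key in its block and class. Then $\kappa(v)\le r/j$, and so $j\kappa(v')\le r\le\kappa(X')$.
\end{proof}

If a type meets two classes, its {\em good\/} members are those in the lower class for a guest type, and those in the higher class for a host type. A type that meets one class has no good members. We write $q$ for the fraction of good members. The strategy need not be able to recognize a good vector on arrival. Given their number, however, it finds them by sorting when the block ends.

\subsection{Patterns and the Strategy}

Divide $[0,1]$ into $1/\beta^2$ equal intervals. The {\em direction\/} of a short vector is the interval containing $v_x/(v_x+v_y)$.

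A {\em static pattern\/} is a multiset $S$ of remaining vectors such that
\begin{itemize}
\item $x(S),y(S)\le1-\delta/2$, or
\item $S$ consists of one or two long vectors whose rounded versions fit in a bin, or
\item $S$ consists of at most $k$ guests of one type of order $k$.
\end{itemize}
For each long member, the pattern supplies one {\em slot\/} for the type of that member. For each direction, it supplies the load of its short members of that direction.

An {\em adaptive pattern\/} starts a bin with $j$ members of a type $V$, and later adds a {\em continuation}.
\begin{itemize}
\item If $V$ is a guest type of order $k$, then $1\le j\le k$. A continuation is either one slot for a host type of a later block, or a {\em fill}, which is $k-j$ slots for $V$ itself.
\item If $V$ is a host type, then $j=1$. A continuation is any number of slots, possibly none, for one guest type of a later block.
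\end{itemize}
The pattern specifies two continuations. The {\em first\/} must give a feasible bin whenever the $j$ starting members are good. The {\em second\/} must give a feasible bin for any $j$ starting members. In both conditions members may be repeated, and the slots may be occupied by any members of their types. The pattern supplies $j$ slots for $V$, plus $q^j$ times the slots of the first continuation, plus $1-q^j$ times those of the second.

Let $\LP$ be the minimum of $\sum_Pz_P$ over all real multiplicities $z_P\ge0$ of patterns that supply at least $|V|$ slots for each type $V$, and at least the total load of the short vectors in each direction.

\begin{lemma}\label{lem:impl}
There is a deterministic strategy $A_\eps$ that reads $O_\eps(\log n)$ advice bits, runs in polynomial time, and uses at most $\LP+O(\eps)m+O_\eps(1)$ bins.
\end{lemma}
\begin{proof}
The oracle takes a basic optimal solution, which uses $O_\eps(1)$ patterns. We may assume that the adaptive patterns starting from a type $V$ satisfy $\sum_Pj_Pz_P\le|V|$. Otherwise, scale them down until equality holds, which keeps $V$ covered. Every continuation other than a fill is itself a static pattern, so the slots lost by other types can be restored at no more than the cost saved.

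{\em Static patterns.} The strategy opens $\lceil z_P\rceil$ bins for $P$. The advice lists their slots and, for each direction, the supplied load rounded up to a multiple of $\gamma$. Short vectors of a direction are added to a bin until this quota is reached, and then the next bin is used. All short vectors are packed in this way. In each direction the supplied load is exceeded by at most $3\gamma$. So, compared with the pattern, the short vectors add at most $2\beta^2+3\gamma/\beta^2=5\beta^2$ to each coordinate, and the long ones add at most $2\gamma/\beta=2\beta^3$. As $5\beta^2+2\beta^3\le\delta/2$, bins of the first kind stay feasible. So do bins of the other two kinds.

{\em Adaptive patterns.} Let $C$ be a large constant. Cut the members of $V$, in order of arrival, into segments of length $C$. For each pattern $P$ starting from $V$, the advice names $\lfloor z_PC/|V|\rfloor$ sets of $j_P$ positions in $\{1,\ldots,C\}$, all sets for $V$ being disjoint. In every complete segment, the members at each such set of positions start one bin of $P$. The number of bins of $P$ is at most $z_P$ and at least $z_P-|V|/C-C$.

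When the block ends, let $Y_P$ be the number of these bins in which all $j=j_P$ members are good. The strategy gives the first continuation to $\min\{Y_P,\lfloor q^jz_P\rfloor\}$ of them, and the second to all other bins of $P$. The second is thus used at least $(1-q^j)z_P-|V|/C-C$ times.

To control $Y_P$, choose the sets of positions by a uniformly random permutation. In a segment with a fraction $q_i$ of good members, a set is all good with probability at least $q_i^j-j^2/C$. These events are pairwise negatively correlated, so the contribution of a segment to $Y_P$ has variance at most $C$. The mean of the $q_i$ is at least $q-C/|V|$, and $q\mapsto q^j$ is convex. Summing over the segments gives
\[
{\rm E}\,(q^jz_P-Y_P)_+=O_\eps\big(|V|/\sqrt C+C\big),
\]
with a constant independent of $C$. Hence, for a large enough $C=O_\eps(1)$, the oracle can choose the positions so that the total shortfall of slots, over all types, is at most $\eps m+O_\eps(1)$. A long vector that does not start a bin takes a free slot of its type, or a bin of its own if there is none.

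{\em Fills.} All slots exist in time, except that fills appear only after the block they should serve. To repair this, keep a pool of slots for each orientation and order $k$, usable by any guest of that orientation and order. Initially the pool consists of $b$ empty bins. The advice tells how many fill slots a type $V$ will create, and up to this many members of $V$ take slots from the pool. When the block ends, the fill slots join the pool. So every block starts with at least $b$ free slots in each pool, which suffices.

By~(\ref{eq:b}), the pools and the new blocks cost at most $\eps m+O_\eps(1)$ bins. The advice consists of $O_\eps(1)$ integers of size $O_\eps(n)$. The strategy only rounds, compares, counts and sorts.
\end{proof}

\section{Bounding the Linear Program}\label{sec:lp}

\subsection{Weights}

Take an optimal dual solution and multiply it by $1-\beta$. This gives every remaining vector a {\em weight\/} $w(v)\ge0$, constant on each type and proportional to the load within each direction. The total weight is $(1-\beta)\LP$, and the supply of any pattern has weight at most $1-\beta$. We will show that the total weight is at most $2+\beta$ times the number of reference bins.

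For the analysis, lower the $y$-coordinate of each $x$-guest to the minimum in its type, and likewise the $x$-coordinate of each $y$-guest. This preserves keys, orders, rounded vectors and Lemma~\ref{lem:ref}. Call a multiset {\em roomy\/} if its coordinate sums are now at most $1-\delta$. Its original sums are larger by at most $\gamma/\beta\le\delta/2$, so it is a static pattern. Hence,
\begin{itemize}
\item a roomy multiset and a single long vector have weight at most $1-\beta$;
\item a guest of order $k$ has $kw(v)\le1-\beta$;
\item a short vector has $w(v)\le\|v\|_\infty$, since $\lfloor(1-\delta)/\|v\|_\infty\rfloor$ copies of it are roomy.
\end{itemize}

When an $x$-guest is clear from the context, we write $w$, $y$ and $k$ for its weight, $y$-coordinate and order, and put
\[
e=w-y,\qquad D=1-kw.
\]
These numbers depend only on the type. The guest is {\em heavy\/} if $e>0$. In that case
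\begin{equation}\label{eq:heavy}
\frac1{k+1}<y<w\le\frac{1-\beta}k,\qquad e<\frac{w-D}{k+1}.
\end{equation}
Heavy $y$-guests are defined symmetrically. If there were heavy guests of both orientations, of orders $k$ and $k'$, then $k$ copies of one and $k'$ copies of the other would be roomy and weigh more than $1$. We may therefore assume that {\em no $y$-guest is heavy}. From now on, ``host'' and ``guest'' refer to the $x$-orientation.

There are three kinds of reference bins. A bin $R+X$ with a host $X$ has $x(R)\le\gamma$ and $y(R)\le1$, so
\begin{equation}\label{eq:R}
w(R)\le1+\gamma+\sum_{v\in R\ {\rm heavy}}e(v).
\end{equation}
A bin with no host but with a vector having $v_y\ge1-\gamma$ contains no guest, and by the symmetric estimate its weight is at most $2+\gamma$. All other bins are {\em plain}: they are feasible and their vectors have both coordinates below $1-\beta$. The next lemma shows that a plain bin weighs at most~$2$.

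Let $\eta=2\delta=\beta/8$. A coordinate is {\em divisible\/} in a set $S$ if $S$ can be partitioned into two groups that both have sum at least $2\eta$ in it.

\begin{lemma}\label{lem:split}
Let $S$ be a subset of a plain bin. In a coordinate that is not divisible, either the sum is below $6\eta$, or it drops below $2\eta$ when one vector is removed. Moreover, $S$ has a partition into two parts that both have sum at least $\eta$ in every divisible coordinate, and at most $1-\eta$ in every coordinate.
\end{lemma}
\begin{proof}
Take a coordinate that is not divisible. If some vector has at least $2\eta$ in it, the others sum to less than $2\eta$. If there is no such vector and the sum is at least $6\eta$, a greedily chosen group with sum in $[2\eta,4\eta)$ gives a contradiction. In both cases the sum is below $1-\eta$.

Now color $S$ with two colors. A coloring {\em fails\/} in a divisible coordinate if one color has sum below $\eta$ in it. The other color then has sum above $\eta$ in both groups, so exchanging the colors in one group gives a coloring that does not fail there. Thus at most half of the colorings fail in each divisible coordinate. A constant coloring fails in every divisible coordinate, so some coloring fails in none.
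\end{proof}

\subsection{What the Adaptive Patterns Imply}

For a reference bin $R+X$ with host $X$, let
\[
s=1-w(X),\qquad h=1-\hat X_y .
\]
The host is {\em thin\/} if $X_y\le\gamma$ and {\em thick\/} otherwise. If it is thin, every heavy guest satisfies $k\hat v_y\le h$, by~(\ref{eq:heavy}).

Suppose that $R$ contains guests, so that the bin is hosted. A guest is {\em early\/} if it precedes $X$ and {\em late\/} otherwise. Let $\theta$ be the threshold of the bin. If $X$ is coarse, replace $\theta$ by $\theta\rho^I\in\Theta$; by Lemma~\ref{lem:types}(b) we still have $x(R)\le\theta\le\kappa(X)$. For a guest $v\in R$ let
\[
j(v)=\big\lfloor\theta/(\rho^2v_x)\big\rfloor,
\]
with $j(v)=\infty$ if $v_x=0$. Let $t$ be the maximum of $iw(v)$ over late guests $v\in R$ and integers $i\ge0$ with $iv_x\le\theta$ and $i\hat v_y\le h$. A bin without late guests has $t=0$. Finally, put $s_v=s$ if $v$ is early and $\hat v_y\le h$. Put $s_v=1$ for all other guests, including those in plain bins.

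\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(a)] Over a host type, the average of $t$ is at most $s$.
\item[(b)] Over a guest type, the average of $\min\{s_v,w+D\}$ is at least $w$.
\end{enumerate}
For a guest $v$ in a bin with host $X$, the following also hold.
\begin{enumerate}
\item[(c)] If $v$ or $X$ is coarse, or if another guest $p$ in the bin has $j(p)=0$, then $j(v)\ge k$.
\item[(d)] Let $i\le j(v)$ be a positive integer with $i\hat v_y\le h$. If $v$ is late, then $iw\le t$. We have $iw\le s$ if $v$ is late and $X$ is fine, if $v$ is early and fine, and if $v$ is early and not good.
\item[(e)] If $X$ is thin and $v$ is heavy, coarse, early and good, then $q^k(1-s)\le D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The continuations below are valid in the $x$-coordinate by Lemma~\ref{lem:types}(c), and in the $y$-coordinate because the rounded vectors fit.

(a) For each class of the host type, take a member with the largest $t$ and use the guest slots that attain it as the continuation. The weight of this pattern is at least $1-s$ plus the average of $t$, and it is at most~$1$.

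(b) Start with one guest. For each class, continue with the heaviest option among the fill and the host types of those members of the class that are early and have $\hat v_y\le h$. The weight of the pattern is at least the average of
\[
w+\max\{(k-1)w,\,1-s_v\}=1+w-\min\{s_v,\,w+D\}.
\]

(c) We may assume that $v_x>0$. If $X$ is coarse, the replacement of $\theta$ gives $v_x\le\theta\rho^{-I}$. If $v$ is coarse, Lemma~\ref{lem:types}(b) gives the same. If $j(p)=0$, then $v_x<\theta(1-\rho^{-2})\le\beta\theta/\rho^2$. In all cases $j(v)\ge1/\beta$.

(d) The first claim follows from the definition of $t$. For the others it suffices to show that every member of the type of $X$ fits with any $i$ members of the type of $v$, for then a pattern with two equal continuations has weight $1-s+iw$. If $v$ is late and $X$ is fine, every host $X'$ of that type has $iv_x\le\theta/\rho^2\le\kappa(X')$, and $\theta/\rho^2\in\Theta$; apply Lemma~\ref{lem:types}(c) to $v$ and $X'$. If $v$ is early and fine, every guest $v'$ of its type has $iv'_x\le\theta$; apply it to $v'$ and $X$. If $v$ is early and not good, it lies in the highest class of its type; apply it to $v$ and~$X$.

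(e) By~(c), $kv_x\le\theta$. Start with $k$ guests, let the first continuation be a slot for the type of $X$, and let the second be the empty fill. This pattern has weight $kw+q^k(1-s)$.
\end{proof}

We use the lemma to move weight between reference bins. Each heavy guest receives a {\em charge\/} $f(v)\ge0$ whose average over the type is at least $e$. Each host type receives a coefficient $c\in[0,1]$, and for a bin with a host we put
\[
\psi=(1-c)s+ct .
\]
Define $w'(v)=y+f(v)$ for heavy guests, $w'(X)=1-\psi$ for hosts, and $w'=w$ for all other vectors. By Lemma~\ref{lem:cert}(a), the total of $w'$ is at least the total of $w$. It is thus enough to achieve
\begin{equation}\label{eq:goal}
w'(B)\le2+\beta\qquad\mbox{for every reference bin }B.
\end{equation}
Bins without heavy guests already satisfy this. Our charges will satisfy $w'(v)\le1$. If a guest in a hosted bin has $\hat v_y>h$, then the rest of $R$ is short and weighs at most $2\gamma$, and (\ref{eq:goal}) holds again. So we assume $\hat v_y\le h$ for all guests in the hosted bins we examine. Then early guests have $s_v=s$ and late guests have $w\le t$. Writing $f(R)$ for the total charge in $R$, the estimate behind~(\ref{eq:R}) gives $w'(R)\le1+\gamma+f(R)$. Hence (\ref{eq:goal}) follows from
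\begin{equation}\label{eq:psi}
f(R)\le\psi+\beta/2 .
\end{equation}

\subsection{The Case That All Heavy Guests Have Order One}

\begin{lemma}\label{lem:one}
If no heavy guest has order at least $2$, then (\ref{eq:goal}) can be achieved.
\end{lemma}
\begin{proof}
If $w(R)\le1+\gamma$ in every bin with a host, take $w'=w$. Otherwise, by~(\ref{eq:R}), some such $R$ has the form $U+v^*$, where $v^*$ is heavy, $x(U)\le\gamma$, $y(U)<1/2$ and $w(U)>1-w(v^*)$.

Take $c=1/2$ and $f(v)=es_v/w$. Since $w+D=1$, the average charge is at least $e$ by Lemma~\ref{lem:cert}(b). A bin contains at most one heavy guest $v$, and $e/w\le1-1/(2w)\le w/2\le1/2$. An early guest is thus charged at most $s/2$ and a late one at most $t/2$, which proves~(\ref{eq:psi}).

Let $S+v$ be a plain bin with $v$ heavy, and write $w=w(v)$. The weight of the bin grows by
\[
e(1-w)/w\le\min\{(1-w)/2,\ w-1/2\}.
\]
We show that it was at least this far below $2$.

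If the $y$-coordinate is divisible in $S$, or if $y(S)<6\eta$, then both parts of $S$ given by Lemma~\ref{lem:split} stay roomy when $v$ is added. So $w(S+v)\le2-w$. Otherwise $S$ contains a long vector $a$ with $y(S-a)<2\eta$ and $\beta<a_y<1/2$. If $a_x\le\gamma$, then $a$ is a guest of weight at most $1/2$, and the same argument for $S-a$ gives $w(S+v)\le2-(w-1/2)$.

Finally let $a_x>\beta$, and put $W=\max\{w,w(v^*)\}$. The set $S-a$ is roomy together with either $v$ or $v^*$, so $w(S-a)\le1-W$. Split $U$ into two parts, each of which is a single guest or has $y$-sum at most $1/2-\beta$. To do so, separate one guest if there is one, and otherwise halve the short vectors greedily. Each part forms a static pattern with $a$; for a single guest, note that both rounded $y$-coordinates are at most $1/2$. Hence $w(a)\le1-w(U)/2\le1-(1-W)/2$, and
\[
w(S+v)\le2-(W-w)-(1-W)/2\le2-(1-w)/2 .\qedhere
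\]
\end{proof}

\subsection{The General Case}

Assume now that some heavy guest has order at least $2$. For each heavy type we define the charges, and an upper bound $F$ on them, as follows.
\begin{description}
\item[Order $1$:] $f(v)=e\,(2s_v/w-1)_+$ and $F=e(2-w)/w$.
\item[Order $k\ge2$, fine:] $f(v)=(e/w)\min\{s_v,w+D\}$ and $F=e(w+D)/w$.
\item[Order $k\ge2$, coarse:] let $u=(2D)^{1/k}\in(0,1)$ and $F=e/(1-u)$. Good members have $f(v)=F(1-u/q)_+$, and the others have $f(v)=F$.
\end{description}
In the first two cases the average charge is at least $e$ by Lemma~\ref{lem:cert}(b). In the third it equals $F(1-\min\{q,u\})\ge e$. Let $\ell=F-e$. This bounds the increase $w'(v)-w(v)$.

\begin{lemma}\label{lem:charges}
Let $v$ be a heavy guest.
\begin{enumerate}
\item[(a)] If $k=1$, then $\ell\le w/4$, $F\le w-w^2/2\le1/2$, and $f(v)\le(2s_v-1/2)_+^2/2$. If also $w\le2/3$, then $F\le w/2$.
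\item[(b)] If $k\ge2$ and $v$ is fine, then $f(v)\le\min\{s_v,w\}/(k+1)$ and $\ell\le w/(4(k+1))$.
\item[(c)] If $k\ge2$ and $v$ is coarse and good, then $f(v)\le e$. If moreover $v$ is early and its host is thin, then $f(v)\le F(2s-1)_+$.
\item[(d)] Always $\ell\le\frac3{8(k+1)}\le\frac38y$ and $F\le\frac7{12}w$. Moreover, $w+\ell$ is at most $1$ for $k=1$, at most $\frac{11}{20}$ for $k=2$, and at most $\frac9{20}$ for $k\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $e\le w-1/2$ and $\ell=2e(1-w)/w$. After substituting $w-1/2$ for $e$, the bounds $\ell\le w/4$, $F\le w-w^2/2$ and $F\le w/2$ reduce to $(3w-2)^2\ge0$, $(1-w)^2\ge0$ and $(2-3w)(1-w)\ge0$, respectively. If $f(v)>0$, then $2s_v>w>1/2$, and the bound on $f(v)$ follows from $(w-1/2)(2s_v-w)\le(2s_v-1/2)^2/4$.

(b) Use~(\ref{eq:heavy}) together with $(w-D)(w+D)\le w^2$ and $(w-D)D\le w^2/4$.

(c) The first claim holds as $q\le1$. For the second we may assume $q>u$. Lemma~\ref{lem:cert}(e) then gives $2(1-s)\le(u/q)^k\le u/q$.

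(d) For $k=1$ we have $\ell\le3-2w-1/w\le3-2\sqrt2<3/16$, and $\ell\le1-w$ as $2e\le w$. Also $F\le9w/16<7w/12$, by $(5w-4)^2\ge0$. For a fine type with $k\ge2$, the bound on $\ell$ follows from~(b), and $k=2$ gives $w+\ell\le1/2+1/24<11/20$.

For a coarse type with $k\ge2$ we have
\[
\ell\le\frac{(w-D)\,u}{(k+1)(1-u)},\qquad w-D=\frac{2-(k+1)u^k}{2k}.
\]
With $K=k+1$, the bound on $\ell$ therefore follows from
\[
Ku^K+\tfrac34(K-1)\ge\tfrac34\big(K+\tfrac53\big)u .
\]
By the inequality of arithmetic and geometric means, the left side is at least $\frac34K(4K/3)^{1/K}u$. For $K=3$ we have $3\cdot4^{1/3}>14/3$. For $K\ge4$ we have $K(4K/3)^{1/K}\ge K+\ln(16/3)>K+5/3$. If $k=2$, then $w=1/3+(w-D)/3$, so
\[
w+\ell\le\frac13+\frac{2-3u^2}{12(1-u)}\le\frac13+\frac{13}{60}=\frac{11}{20},
\]
where the second step is $15u^2-13u+3\ge0$.

For all $k\ge3$, $w+\ell\le1/3+3/32<9/20$. For all $k\ge2$ we have $y\ge2w/3$, so $F\le w-5y/8\le7w/12$.
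\end{proof}

\begin{lemma}\label{lem:plain}
Plain bins satisfy~(\ref{eq:goal}).
\end{lemma}
\begin{proof}
Let $v_0$ be a heavy guest of the largest order $k_0\ge2$ in the input, with $y$-coordinate $y_0$. Split the bin by Lemma~\ref{lem:split}, and add to each part as many copies of $v_0$ as keep its $y$-sum at most $1-\delta$. The parts stay roomy. Since $k_0y_0\le1-\beta$, we add at least $\lfloor(1-2\delta)/y_0\rfloor-1\ge k_0-1$ copies. So the bin weighs at most $2-(k_0-1)/(k_0+1)$.

Its weight increases by at most $\frac38\sum1/(k+1)$, summed over its heavy guests, and this sum is less than $1$. For $k_0\ge3$ the increase is at most $3/8<1/2$. For $k_0=2$ the sum is at most $5/6$, and the increase is at most $5/16<1/3$.
\end{proof}

\begin{lemma}\label{lem:thick}
For each thick host type there is a $c$ such that its bins satisfy~(\ref{eq:goal}).
\end{lemma}
\begin{proof}
Here $R$ is roomy, so $w(R)\le1$, and it suffices to bound the increase $w'(R)-w(R)$ by $\psi+\beta$. Let $s_0=h/2-\beta^3$. Take $c=0$ if $s\ge s_0$, and $c=3/4$ otherwise. The increase is at most $\frac38(h+\gamma)\le\frac34s_0+\beta$, so we are done unless $s<s_0$ and $t<s_0$.

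Assume this, and consider a heavy guest $v\in R$. If it is coarse and $k\ge2$, then $i=\lfloor h/\hat v_y\rfloor$ satisfies $1\le i\le k\le j(v)$ and $iw>i(\hat v_y-\gamma)\ge s_0$. By Lemma~\ref{lem:cert}(d), $v$ is early and good, so its weight does not increase. Neither does the weight of an early guest of order $1$, as $s<1/2<w$. An early fine guest with $k\ge2$ gains weight only if $w<s$, and then it gains at most $ys/4$. Every other heavy guest is late, and by Lemma~\ref{lem:charges}(a),(b) it gains at most $yw/2\le yt/2$. The total is at most $s/4+t/2\le\psi$.
\end{proof}

For thin hosts we first bound the total charge independently of $s$ and~$t$.

\begin{lemma}\label{lem:cap}
The set $Q$ of heavy guests in a hosted bin has $\sum_QF\le5/8+\delta$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:charges}(d). If $Q$ is roomy, the sum is at most $\frac7{12}w(Q)<5/8$. Otherwise $y(Q)>1-\delta$, and since $F=w+\ell-y$, it suffices to show $\sum_Q(w+\ell)\le13/8$. Removing any member leaves $Q$ roomy. So if some member has order at least $4$, then $w(Q)\le5/4$, while $\sum_Q\ell\le3/8$.

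Otherwise $|Q|\le3$. At most one member has order $1$, so $|Q|\le2$ gives the bound $1+11/20$. If $|Q|=3$, no member has order $1$ and at most two have order $2$, which gives $(11+11+9)/20$. Both bounds are below $13/8$.
\end{proof}

Thus for a thin host type with $s\ge5/8$, the choice $c=0$ gives~(\ref{eq:psi}). The last two lemmas treat $s<5/8$. They use the fact that a heavy guest of order $k\ge2$ has $kw>2/3>s$. In their proofs, $g$ denotes the heavy guest of order $1$ in the bin, if there is one.

\begin{lemma}\label{lem:coarse}
For a thin coarse host type with $s<5/8$, the coefficient $c=(15-24s)/(16-24s)$ gives~(\ref{eq:psi}).
\end{lemma}
\begin{proof}
This coefficient is chosen so that
\[
\psi=\frac58+c\Big(t-\frac23\Big)=\frac s{16-24s}+ct .
\]
If $t\ge2/3$ we are done by Lemma~\ref{lem:cap}, so let $t<2/3$. All guests have $j(v)\ge k$. By Lemma~\ref{lem:cert}(d), every heavy guest of order at least $2$ is therefore early, coarse and good. Its charge is at most $F(2s-1)_+$.

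Suppose that $g$ is late. Then $1/2<w(g)\le t<2/3$, so $f(g)\le w(g)/2<1/3$. If $s\le1/2$, there is no other charge and $c\ge3/4$, so $f(R)\le\psi$. If $s>1/2$, then
\[
f(R)\le\tfrac13+\tfrac14\big(\tfrac58+\delta\big)<\tfrac12\le\min\{s,t\}\le\psi .
\]

Suppose that $g$ is early or absent. As a function of $s$, the charge of $g$ is convex, vanishes on $[0,1/4]$, and is affine on $[1/2,1]$. It equals $\ell/2\le3/32$ at $s=1/2$, and $F$ at $s=1$. For $s\le1/2$ we get
\[
f(R)\le\frac{(4s-1)_+}{10}\le\frac s{16-24s},
\]
because $96s^2-78s+16>0$. For $1/2\le s<5/8$ we have $f(g)=F(2s-1)+\ell(1-s)$, and Lemma~\ref{lem:cap} gives
\[
f(R)-\delta\le\frac58(2s-1)+\frac3{16}(1-s)\le s-\frac38\le\frac s{16-24s}.
\]
The middle inequality is equivalent to $s\le1$, and the last to $6(2s-1)^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:fine}
For a thin fine host type with $s<5/8$, the coefficient $c=\min\{2/3,(1-2s)_+\}$ gives~(\ref{eq:psi}).
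\end{lemma}
\begin{proof}
Call a heavy guest of order $k\ge2$ {\em slim\/} if it is early, coarse and good, and {\em broad\/} otherwise. Call a heavy guest of any order {\em exceptional\/} if it is late and has $j(v)=0$. Lemmas~\ref{lem:cert} and~\ref{lem:charges} give the following facts.
\begin{enumerate}
\item A slim guest has $f(v)\le F(2s-1)_+\le y(2s-1)_+$, as $F\le7w/12\le7y/8$.
\item A broad guest has $\min\{j(v),k\}\,w\le s$. Hence $j(v)<k$, the guest is fine, and $j(v)w\le s$. Its charge is at most $w/(k+1)\le y/2$. Unless it is exceptional, its charge is also at most $s/(k+1)\le ys$.
\item If $g$ is late but not exceptional, then $w(g)\le s$.
\item If some guest has $j(v)=0$, then no other guest is broad or exceptional.
\end{enumerate}

{\em Case $s\ge1/2$.} Here $\psi=s$. If $g$ is exceptional, the other heavy guests are slim and have $y$-sum below $1/2$, so $f(R)\le1/2+(2s-1)/2=s$. Otherwise $f(g)\le s/2$. For early $g$ this follows from convexity in $s$ and $F\le1/2$, and for late $g$ from $w(g)\le s<2/3$. So every heavy guest is charged at most $ys$, and $f(R)\le s$.

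{\em Case $s<1/2$, with an exceptional guest $p$.} Slim guests have no charge. Write $w=w(p)\le t$. If $p=g$, then $f(R)\le\min\{7w/12,\ w-w^2/2\}$. The first bound suffices when $c=2/3$. The second suffices when $c=1-2s$, since
\[
\psi\ge2s^2+(1-2s)w\ge w-w^2/2 .
\]
If $p$ has order at least $2$, then $w\le1/2$, $g$ is early or absent, and $f(R)\le w/3+(2s-1/2)_+^2/2$. For $s\le1/4$ the last term vanishes and $c\ge1/2$. For $s>1/4$ that term is at most $s^2/2$, while
\[
\psi\ge2s^2+(1-2s)w\ge s^2+w-w^2\ge s^2+w/2 .
\]

{\em Case $s<1/2$, without exceptional guests.} Again slim guests have no charge, and $g$ is early or absent. We have $\psi\ge\max\{s/3,2s^2\}$. If $g$ has a positive charge, then $s>1/4$ and the broad guests have $y$-sum below $1/2$. So
\[
f(R)\le s/2+(2s-1/2)^2/2\le s/2+s(2s-1/2)=2s^2 .
\]
Otherwise only broad guests are charged. If one of them has $j(v)=0$, it is the only one, and $f(R)\le s/3$. If all have $j(v)\ge1$, each satisfies
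\[
f(v)\le\frac w{k+1}\le w^2\le\frac{s^2}{j(v)^2}\le\frac{2s^2}{j(v)+1}\le2s^2\rho^2\,\frac{v_x}\theta .
\]
Since $x(R)\le\theta$, we get $f(R)\le2s^2\rho^2\le2s^2+\beta/2$.
\end{proof}

All reference bins are now accounted for, and the upper bound follows.

\begin{theorem}\label{thm:ub}
For every fixed $\eps>0$ there is a deterministic strategy that reads $O_\eps(\log n)$ advice bits, runs in polynomial time, and packs every sequence $\sigma$ of $n$ two-dimensional vectors in at most
\[
(2+\eps)\,|\OPT(\sigma)|+O_\eps(1)
\]
bins.
\end{theorem}
\begin{proof}
Either Lemma~\ref{lem:one} or Lemmas~\ref{lem:plain}--\ref{lem:fine} establish~(\ref{eq:goal}). Summing over the reference bins of Lemma~\ref{lem:ref} gives
\[
(1-\beta)\LP\le(2+\beta)\big((1+5\eps)m+O_\eps(1)\big).
\]
As $\beta\le\eps$, Lemma~\ref{lem:impl} yields $|A_\eps(\sigma)|\le(2+O(\eps))m+O_\eps(1)$. It remains to divide $\eps$ by a suitable absolute constant.
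\end{proof}

\section{Combining the Results}

Theorems~\ref{thm:lb} and~\ref{thm:ub} meet at the same value.

\begin{corollary}
For online packing of two-dimensional vectors with arbitrary directions and arbitrary precision, the infimum of the asymptotic competitive ratios of deterministic polynomial-time strategies with $O(\log n)$ advice bits is~$2$. It remains $2$ if randomization, unbounded running time and $o(n)$ advice bits are allowed.
\end{corollary}

Theorem~\ref{thm:ub} applies in particular to the angle restricted inputs of Nilsson and Vujovic~\cite{nv}, and it improves their ratio for every cone where that ratio exceeds~$2$. Theorem~\ref{thm:lb} uses vectors on or very near the axes, and says nothing about narrower cones.

\section{Conclusions}

Logarithmic advice brings the asymptotic ratio for two-dimensional vector packing arbitrarily close to $2$. On inputs of arbitrary precision, any ratio below $2$ takes linear advice.

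We do not know whether ratio exactly $2$ is attained with $O(\log n)$ bits, or whether $2+\eps$ is attained with a number of bits independent of $n$. We have made no attempt to limit the dependence on $\eps$. The best ratios for vectors in a cone, for coordinates of bounded precision, and in three or more dimensions are also left open here.

\end{document}
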